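\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\pp}{{\tilde p}}
\newcommand{\UU}{\mathcal U}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ep}{\mathrm E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\Pr}{\mathrm P}
\renewcommand{\hat}{\widehat}

\title{Optimal Simultaneous Confidence Regions\\ for Many Functional Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous confidence bands for $\pp$ functional parameters are usually obtained by multiplying standard errors by a critical value that grows like $\sqrt{2\log\pp}$. We show that the dependence on $\pp$ can be removed. Suppose that at each value of the index the parameter vector has bounded norm and at most $s$ nonzero components, whose identity may change along the index. We construct uniformly valid simultaneous confidence regions with half-length at most $\sqrt{2\log(s\wedge m)}+O(1)$ standard errors, where $m$ is the effective sample size. No condition on signal strength and no high-dimensional central limit theorem is needed. The method is a chaining argument that restarts wherever a parameter is close to zero. We apply it to high-dimensional distribution regression with a logistic link. There the regions extend into the tails, to thresholds with far fewer exceedances than either $\log\pp$ or the number of relevant covariates. A lower bound shows that the critical value is optimal, including its leading constant, in the center of the distribution and through a wide range of tail thresholds.
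\end{abstract}

\section{Introduction}

Belloni, Chernozhukov, Chetverikov and Wei \cite{BCCW} showed how to carry out simultaneous inference on $\pp\gg n$ functions $u\mapsto\theta_{uj}$ in the presence of high-dimensional nuisance parameters. Their bands have the form $\check\theta_{uj}\pm c_\alpha\hat\sigma_{uj}$, where $\hat\sigma_{uj}$ is a standard error and $c_\alpha$ is a bootstrap quantile of the largest absolute $t$-statistic. Later work has weakened the conditions under which such a quantile can be approximated \cite{DZ,CCKK}. The quantile itself is unchanged, and it is at least about $\sqrt{2\log\pp}$ when the estimators are weakly correlated across $j$. Since one aim of \cite{BCCW} was to avoid conservative bands, it is natural to ask how short a uniformly valid simultaneous region can be. We show that the answer does not involve $\pp$.

Our main example, as in \cite{BCCW}, is the distribution regression model
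\begin{equation}\label{eq:model}
\Pr(Y\le u\mid D,X)=\Lambda(\nu_u+D'\theta_u+X'\beta_u),\qquad u\in\UU.
\end{equation}
Here $\Lambda$ is the logistic distribution function, $D\in\RR^\pp$ contains the covariates of interest, and $X\in\RR^p$ contains controls. At each threshold $u$, at most $s$ components of $\theta_u$ and at most $\bar s$ components of $(\theta_u,\beta_u)$ are nonzero. With $F$ the distribution function of $Y$, the effective sample size at $u$ is $m_u=nF(u)(1-F(u))$. For a bounded interval $\UU$, which may drift into a tail as $n$ grows, we construct sets $\CC_{uj}\subset\RR$ such that
\begin{equation}\label{eq:cover}
\Pr\big(\theta_{uj}\in\CC_{uj}\text{ for all }u\in\UU,\ j\in[\pp]\big)\ge1-\alpha-o(1)
\end{equation}
uniformly over the model, and whose half-length is at most
\begin{equation}\label{eq:headline}
\sqrt{2\log(s\wedge m_u)}+O(1)\quad\text{standard errors.}
\end{equation}
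The standard errors are of order $m_u^{-1/2}$. The growth conditions are $\inf_um_u\to\infty$ and $\bar s\log(n\vee p\vee\pp)\log^3n=o(\sqrt n)$. We also prove that the leading term of \eqref{eq:headline} cannot be improved.

This has three consequences. First, $\sqrt{2\log s}$ is the Bonferroni value of an oracle who is told which coefficients are nonzero and reports on one threshold only. That value is attainable, with uniform validity, for all coefficients and thresholds at once. For bounded $s$ the regions have the parametric length $O(n^{-1/2})$ at central thresholds, even when $\pp$ is exponential in a power of $n$. Second, the multiplicity cost is at most $\sqrt{2\log n}+O(1)$ whatever the value of $s$. Third, the regions shrink at every tail threshold with a diverging number of exceedances. This includes thresholds where $m_u\ll\bar s$ and $m_u\ll\log\pp$. The tails are excluded in \cite{BCCW}.

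For a single $u$ the idea is simple. Add the point zero to every confidence interval. The zero coefficients are then covered automatically, and the error probability has to be shared among only $s$ intervals. For functional parameters this fails, because the support of $\theta_u$ moves with $u$ and each of the $\pp$ functions may be nonzero somewhere. A union bound over a fine grid of thresholds would put a power of $m_u$ inside the logarithm. Instead we approach $u$ through a chain of successively finer grid points and consider the \emph{last} point of the chain at which $\theta_{\cdot j}$ is near zero. At that point the estimation error is essentially observed. At every later point, $j$ belongs to a set of at most $s$ indices. Hence only $s$ increments have to be controlled at each node. Section~\ref{sec:general} develops this construction for general estimators. Section~\ref{sec:logit} builds estimators for \eqref{eq:model} to which it applies in the tails, and Section~\ref{sec:lower} contains the lower bound.

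Two features should be kept in mind. The sets $\CC_{uj}$ are finite unions of intervals, and length means Lebesgue measure. For a function that is identically zero they are, with high probability, ordinary intervals. Also, the gain is in locating coefficients and not in detecting them: the sets always contain zero. Intersecting them with a conventional band keeps every rejection of zero made by that band, at no asymptotic cost in coverage (Corollary~\ref{cor:intersect}).

Several earlier papers are related. Ning and Cheng \cite{NC} construct sparse confidence sets for normal means under a lower bound on the nonzero means. Zrnic and Fithian \cite{ZF} reduce the multiplicity correction when only selected parameters must be covered. Adjoining the point zero to an interval is familiar from empirical Bayes inference with a zero-inflated prior; see \cite{ZH}. P\"otscher \cite{P} shows that confidence sets based on sparse estimators must be large. Our sets are not centered at such estimators. Our score in Section~\ref{sec:logit} is in the tradition of \cite{RMN} and of doubly robust scores for odds ratios \cite{Tan,LZZ}. Choosing debiasing weights by a convex program that the true weights satisfy follows \cite{JM,AIW,HW}. Cai, Guo and Ma \cite{CGM} dispense with sparsity of the inverse Hessian for a single binary response. High-dimensional inference in tail models is studied in \cite{STW,CZ}; the normal approximation in \cite{STW} requires the sparsity to be smaller than the square root of the number of exceedances.

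We write $[\pp]=\{1,\dots,\pp\}$, $\En$ for the sample average, $\|f\|_n^2=\En f^2$, $\|\cdot\|$ for the Euclidean norm, $|\CC|$ for Lebesgue measure, and $[x\pm r]=[x-r,x+r]$. The constants $c$, $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants in the assumptions. All statements are therefore uniform over the distributions that satisfy them.

\section{Confidence Regions Based on Chaining with Restarts}\label{sec:general}

\subsection{Generic Construction}

Let $\check\theta_{uj}$ be any estimators of $\theta_{uj}$, $u\in\UU$, $j\in[\pp]$. Fix finite sets $\UU_0,\dots,\UU_L\subset\UU$ of sizes $N_0,\dots,N_L$. Give each $v\in\UU_\ell$, $\ell\ge1$, a parent $v^-\in\UU_{\ell-1}$. Attach to each $u\in\UU$ a point $\bar u=u_L\in\UU_L$, and let $u_{L-1},\dots,u_0$ be its successive ancestors. Suppose that for known numbers $\zeta$, $s_\ell$ and $\eta_0\ge\dots\ge\eta_L\ge0$,
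\begin{equation}\label{eq:count}
|\theta_{uj}-\theta_{\bar uj}|\le\zeta\ \ \text{for all }u,j,\qquad
\#\{j:|\theta_{vj}|>\eta_\ell\}\le s_\ell\ \ \text{for all }v\in\UU_\ell.
\end{equation}
Let $r_\ell(v,j)\ge0$ be radii, possibly data dependent. We call $(\ell,v,j)$ \emph{accurate} if
\[
\big|(\check\theta_{vj}-\check\theta_{v^-j})-(\theta_{vj}-\theta_{v^-j})\big|\le r_\ell(v,j).
\]
Here and below, terms indexed by $v^-$ are zero when $\ell=0$. We call $(\ell,v,j)$ \emph{active} if $|\theta_{vj}|>\eta_\ell$. Given $(u,j)$, put $R_\ell=\zeta+\sum_{k=\ell}^Lr_k(u_k,j)$, with $R_{L+1}=\zeta$, and define
\begin{equation}\label{eq:region}
\CC_{uj}=\big[\check\theta_{\bar uj}\pm(R_0+\eta_0)\big]\ \cup\ \bigcup_{\ell=0}^L\big[\check\theta_{\bar uj}-\check\theta_{u_\ell j}\pm(R_{\ell+1}+\eta_\ell)\big].
\end{equation}

\begin{theorem}[Chaining with restarts]\label{thm:chain}
Suppose that \eqref{eq:count} holds.
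\begin{itemize}
\item[(a)] If all active triples are accurate, then $\theta_{uj}\in\CC_{uj}$ for all $u$ and $j$. There are at most $s_\ell N_\ell$ active triples at level $\ell$.
\item[(b)] For all $u$ and $j$, we have $0\in\CC_{uj}$ and
\[
\tfrac12|\CC_{uj}|\le\sum_{\ell=0}^L(\ell+1)r_\ell(u_\ell,j)+\eta_0+\sum_{\ell=0}^L\eta_\ell+(L+2)\zeta .
\]
\item[(c)] If $\theta_{\cdot j}\equiv0$ and all triples with this $j$ are accurate, then $\CC_{uj}$ equals the first interval in \eqref{eq:region} for every $u$.
\end{itemize}
\end{theorem}

The active triples are unknown but not random. Simultaneous coverage therefore follows from marginal confidence intervals for the increments, at levels that do not depend on $\pp$.

\subsection{Regions Based on Asymptotically Linear Estimators}

Now let $\UU=[0,1)$, and let $m$ be an effective sample size; in regular problems $m=n$. Let $s\in[\pp]$ and $B\ge1$ be known.

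\begin{assumption}[Target parameters]\label{as:par}
For all $u,v\in\UU$ and $j\in[\pp]$, we have $\|\theta_u\|_0\le s$, $\|\theta_u\|\le B$ and $|\theta_{uj}-\theta_{vj}|\le B|u-v|$.
\end{assumption}

The choice $s=\pp$ is allowed. Next, let $(\xi_{iuj})_{u,j}$, $i=1,\dots,n$, be processes that are independent and centered conditionally on a $\sigma$-field $\DD$. Suppose that $|\xi_{iuj}|\le M_{uj}$ for $\DD$-measurable $M_{uj}$. Let $\hat\xi_{iuj}$ be estimators of $\xi_{iuj}$, and put $\sigma_{uj}^2=\sum_i\Var(\xi_{iuj}\mid\DD)$.

\begin{assumption}[Linearization]\label{as:lin}
There is an event $\Omega$ of probability at least $1-\Delta$ such that, for each $u,v\in\UU$ and $j\in[\pp]$, the probability that $\Omega$ occurs and one of the following fails is at most $C_0m^{-5}$:
\begin{itemize}
\item[(i)] $M_{uj}\le m^{-3/4}$ and $C_0^{-1}\le m\sigma_{uj}^2\le C_0$;
\item[(ii)] $m\sum_i\Var(\xi_{iuj}-\xi_{ivj}\mid\DD)\le C_0|u-v|$;
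\item[(iii)] $\sqrt m\,|\check\theta_{uj}-\theta_{uj}-\sum_i\xi_{iuj}|\le\delta/\log^2m$;
\item[(iv)] $m\sum_i(\hat\xi_{iuj}-\xi_{iuj})^2\le\delta^2/\log^5m$.
\end{itemize}
\end{assumption}

In a Z-estimation problem, $n\xi_{iuj}$ is the influence function at the $i$th observation, and (iii) is a Bahadur representation of the kind proved in \cite[Theorem 2.1]{BCCW}. Condition (ii) allows the Brownian roughness produced by indicator responses. We say that the assumption holds \emph{jointly in $j$} if, for each $u,v$, the probability bound holds for the union over $j$ of the failure events.

We use the following tuning in \eqref{eq:region}:
\begin{gather*}
\tau=\sqrt{2\log\{(s\wedge m)/\alpha\}},\qquad L=\lceil\log_2m\rceil,\qquad N_\ell=2^\ell\lceil\tau^2\rceil,\qquad u_\ell=\lfloor N_\ell u\rfloor/N_\ell,\\
\zeta=B/m,\qquad\eta_\ell=m^{-1/2}(\ell+1)^{-2},\qquad s_\ell=s\wedge\lceil B^2/\eta_\ell^2\rceil,\qquad t_\ell=\sqrt{2\log(2^{\ell+2}s_\ell N_\ell/\alpha)},\\
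r_\ell(v,j)=t_\ell\Big\{\sum_i(\hat\xi_{ivj}-\hat\xi_{iv^-j})^2\Big\}^{1/2}+\frac1{\sqrt m\log^2m}.
\end{gather*}
Here $\UU_\ell$ consists of the multiples of $1/N_\ell$ in $[0,1)$. The next theorem is our first main result.

\begin{theorem}[Regions whose length does not depend on $\pp$]\label{thm:general}
Suppose that Assumptions \ref{as:par} and \ref{as:lin} hold. There is a constant $C$, depending only on $B$ and $C_0$, such that the following hold if $m\ge C$, $\delta\le1/C$ and $m^{-2}\le\alpha\le1/2$.
\begin{itemize}
\item[(a)] With probability at least $1-\alpha-\Delta-m^{-2}$, $\theta_{uj}\in\CC_{uj}$ for all $u\in\UU$ and $j\in[\pp]$.
\item[(b)] For each $j$, with probability at least $1-\Delta-m^{-2}$,
\[
|\CC_{uj}|\le2\Big(\sqrt{2\log\{(s\wedge m)/\alpha\}}+C\Big)\sigma_{\bar uj}\quad\text{for all }u\in\UU.
\]
If Assumption \ref{as:lin} holds jointly in $j$ and $\log^3\pp\le m$, this holds for all $j$ simultaneously.
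\item[(c)] If $\theta_{\cdot j}\equiv0$, then with probability at least $1-\alpha/(s\wedge m)-\Delta-m^{-2}$, $\CC_{uj}$ is an interval centered at $\check\theta_{\bar uj}$ for every $u$.
\end{itemize}
\end{theorem}

\begin{corollary}[Shortening a given band]\label{cor:intersect}
In Theorem \ref{thm:general}, let $s\wedge m\to\infty$ and $\Delta\to0$, and construct $\CC_{uj}$ with $\alpha=1/\log(s\wedge m)$. Let $\mathcal A_{uj}$ be any other band. Then the simultaneous coverage probabilities of $\mathcal A_{uj}\cap\CC_{uj}$ and $\mathcal A_{uj}$ differ by $o(1)$. The two exclude zero at exactly the same pairs $(u,j)$. The intersection obeys the bound in (b) with critical value $(1+o(1))\sqrt{2\log(s\wedge m)}$.
\end{corollary}

\begin{remark}[Comparison with bands based on the largest $t$-statistic]
A band with critical value $(1+o(1))\sqrt{2\log\pp}$ thus contains a region with the same asymptotic coverage and the same discoveries that is shorter by the factor $\{\log(s\wedge m)/\log\pp\}^{1/2}$, up to $1+o(1)$. This factor is polynomially small in $n$ when $\log\pp$ is a power of $n$. We have not tried to optimize the additive constant $C$, and the comparison is an asymptotic one.
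\end{remark}

\section{Application to Distribution Regression, Including the Tails}\label{sec:logit}

\subsection{Model}

We observe $n$ independent copies of $(Y,V)$, where $V=(D',X')'$ and \eqref{eq:model} holds. Put $Y_u=1\{Y\le u\}$, $b_u=(\theta_u',\beta_u')'$, $\pi_u=\Lambda(\nu_u+V'b_u)$ and $\rho_u=F(u)(1-F(u))$, so that $m_u=n\rho_u$. The set $\UU$ is a union of $K$ disjoint half-open intervals of unit length, called blocks. It may depend on $n$. Define
\[
m_*=\inf_{u\in\UU}m_u,\qquad a_n=n\vee p\vee\pp,\qquad h_n=\bar s\log a_n\log n,\qquad\varepsilon_n=\sqrt{h_n/n}.
\]
We take $n$ even and split the sample into halves $I_1$ and $I_2$. The bounds $s$, $\bar s$, $B$ and $c_1$ in Section~\ref{sec:cond} are treated as known.

\subsection{Score Functions}

For $\pi\in[0,1]$ let
\[
T_x(\pi)=\frac{\pi e^x}{1-\pi+\pi e^x},\qquad\text{so that}\qquad T_x(\Lambda(y))=\Lambda(x+y).
\]
Write $T_x'$ for the derivative in $\pi$. The map $(x,\pi)\mapsto T_x(\pi)$ is smooth up to the endpoints $\pi=0$ and $\pi=1$, which is what makes the tails tractable. Let $V_{-j}$ be $V$ without $D_j$. The function $q_{uj}=T_{-\theta_{uj}D_j}(\pi_u)$ is $\pi_u$ evaluated at $D_j=0$, so it depends on $V_{-j}$ only. Given estimates $\hat\pi_u$, $\hat q_{uj}$ and an instrument $Z_j$, we use the estimating function
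\begin{equation}\label{eq:score}
\Psi_{uj}(t)=\En\Big[Z_j\big\{T_{-tD_j}(\hat\pi_u)+T'_{-tD_j}(\hat\pi_u)(Y_u-\hat\pi_u)-\hat q_{uj}\big\}\Big].
\end{equation}

The natural instrument is $Z_j^*=D_j-\mu_j$, where $\mu_j=\Ep[D_j\mid V_{-j}]$. We need only two of its empirical properties. Let
\[
\mathcal Q_j=\big\{\Lambda(\nu+V_{-j}'b):|\nu|\le2\log n,\ \|b\|_0\le\bar s,\ \|b\|\le B\big\},\qquad
H_x(d,f)=\int_0^d\Lambda'(xy+\Lambda^{-1}(f))\,dy .
\]
Note that $xH_x(d,f)=T_{xd}(f)-f$. With $\kappa=e^{-3B}c_1^2/4$, consider the following constraints on $z\in[-2,2]^n$:
\begin{align}
\big|\En[z1_I(f-\tilde f)]\big|&\le\varepsilon_n\|1_I(f-\tilde f)\|_n+1/n,\label{eq:bal}\\
\En[zH_x(D_j,f)]&\ge\kappa\big/\En[\{f(1-f)\}^{-1}]-\varepsilon_n\|f(1-f)\|_n-1/n,\label{eq:rel}
\end{align}
for all $f,\tilde f\in\mathcal Q_j$, $I\in\{I_1,I_2\}$ and $|x|\le3B$. The first makes \eqref{eq:score} insensitive to $\hat q_{uj}$. The second ensures that it identifies $\theta_{uj}$. Neither involves the responses or the threshold.

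\subsection{Estimation}

\begin{algorithm}\label{alg}\ \\
\emph{Step 1.} For each $j$, let $Z_j$ minimize $\|z-D_j\|_n$ over $z\in[-2,2]^n$ subject to \eqref{eq:bal} and \eqref{eq:rel}. Put $Z_j=0$ if there is no such $z$.\\
\emph{Step 2.} For a threshold $u$ and a half $I$, put $\hat F=(\sum_{i\in I}Y_{ui}+1/2)/(|I|+1)$, $\hat\rho=\hat F(1-\hat F)$ and $\lambda=(\hat\rho\log a_n\log n/n)^{1/2}$. Minimize
\[
\frac1{|I|}\sum_{i\in I}\big\{\log(1+e^{\nu+V_i'b})-Y_{ui}(\nu+V_i'b)\big\}+\lambda\|b\|_1
\quad\text{over}\quad|\nu-\Lambda^{-1}(\hat F)|\le B+1,\ \|b\|\le B .
\]
Keep the $\bar s$ entries of $b$ that are largest in absolute value, and call the result $(\hat\nu,\hat b)$. On the other half, set $\hat\pi_u=\Lambda(\hat\nu+V'\hat b)$, and let $\hat q_{uj}$ be its value at $D_j=0$.\\
\emph{Step 3.} Let $\check\theta_{uj}$ minimize $|\Psi_{uj}(t)|$ over $|t|\le2B$. Put $\hat J_{uj}=-\Psi_{uj}'(\check\theta_{uj})$ and
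\[
\hat\xi_{iuj}=Z_{ji}\,T'_{-\check\theta_{uj}D_{ji}}(\hat\pi_{ui})(Y_{ui}-\hat\pi_{ui})\big/(n\hat J_{uj}),
\]
with $\hat\xi_{iuj}=0$ if $\hat J_{uj}=0$.\\
\emph{Step 4.} For each block, let $\hat m$ be the smallest power of two that is at least $2\vee n\hat\rho$, where $\hat\rho$ is computed from $I_1$ at the left endpoint. On the block, form the region of Theorem~\ref{thm:general} with $m=\hat m$ and level $\alpha/(2K)$.
\end{algorithm}

\begin{remark}[Computation]\label{rem:comp}
Steps 2 and 3 are needed only at the grid points of Step 4. The program in Step 1 is convex, but its constraints range over all sparse supports, and we do not know how to solve it in polynomial time. It can be bypassed when $\mu_j$ is estimable, for example when it is a sparse linear function. Suppose that $\hat\mu_j\in[-1,1]$ is computed from the covariates alone and that $\max_j\|\hat\mu_j-\mu_j\|_n\lesssim\varepsilon_n$ with probability $1-O(n^{-5})$. Then Theorem~\ref{thm:logit} also holds with $Z_j=D_j-\hat\mu_j$; the proof covers both versions.
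\end{remark}

\subsection{Regularity Conditions}\label{sec:cond}

Let $B\ge1$, $c_1>0$ and $C_1$ be constants, let $1\le s\le\bar s\wedge\pp$, and put $\widetilde V=(1,V')'$.

\begin{assumption}[Coefficients]\label{as:coef}
For all $u,v\in\UU$, we have $\|\theta_u\|_0\le s$, $\|b_u\|_0\le\bar s$, $\|b_u\|\le B$, $|\nu_u-\Lambda^{-1}(F(u))|\le B$, and $|\nu_u-\nu_v|+\|b_u-b_v\|\le B|u-v|$.
\end{assumption}

\begin{assumption}[Covariates]\label{as:cov}
(i) $\|V\|_\infty\le1$. (ii) For every unit vector $e$, $\Ep(e'\widetilde V)^2\ge c_1$ and $\Ep\exp\{(e'\widetilde V)^2/C_1\}\le2$. (iii) For every $j\in[\pp]$, $\Ep\,\Var(D_j\mid V_{-j})\ge c_1$.
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
$\bar s\log a_n\log^3n=o(\sqrt n)$, $m_*\to\infty$, and $K\le m_*$.
\end{assumption}

Assumption~\ref{as:coef} lets the intercept diverge, so that $F(u)$ may approach zero or one. Assumption~\ref{as:cov}(iii) is an overlap condition. It replaces the approximate sparsity, assumed in \cite{BCCW}, of a weighted projection of $D_j$ on $V_{-j}$ at every threshold. No structure is imposed on $\mu_j$. The first part of Assumption~\ref{as:growth} is implied by \cite[Assumption 3.4(vi)]{BCCW}, and it involves $n$ rather than $m_*$. In other respects our conditions are stronger than those of \cite{BCCW}, which allow unbounded covariates and an approximation error in \eqref{eq:model}.

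\subsection{Formal Results}

Put $\omega_u=\pi_u(1-\pi_u)$, $w_{uj}=q_{uj}(1-q_{uj})$, and
\begin{equation}\label{eq:sigma}
J_{uj}=\En[Z_jD_jw_{uj}],\qquad\sigma_{uj}^2=\En[Z_j^2w_{uj}^2/\omega_u]\big/(nJ_{uj}^2).
\end{equation}
The following theorem is our second main result.

\begin{theorem}[Simultaneous regions for distribution regression]\label{thm:logit}
Suppose that Assumptions \ref{as:coef}--\ref{as:growth} hold and $m_*^{-1/2}\le\alpha\le1/2$. For all large $n$, the regions of Algorithm~\ref{alg} have the following properties.
\begin{itemize}
\item[(a)] With probability at least $1-\alpha-C/m_*$, $\theta_{uj}\in\CC_{uj}$ for all $u\in\UU$ and $j\in[\pp]$.
\item[(b)] For each $j$, with probability at least $1-C/m_*$, we have for all $u\in\UU$ that $\sigma_{\bar uj}\asymp m_u^{-1/2}$ and
\[
|\CC_{uj}|\le2\Big(\sqrt{2\log\{K(s\wedge m_u)/\alpha\}}+C\Big)\sigma_{\bar uj}.
\]
If $\log^3\pp\le m_*$, this holds for all $j$ simultaneously.
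\item[(c)] If $\theta_{\cdot j}\equiv0$, then with probability at least $1-2\alpha/(s\wedge m_*)-C/m_*$, $\CC_{uj}$ is an interval for every $u\in\UU$.
\end{itemize}
\end{theorem}

If $\Lambda^{-1}(F(u))$ grows linearly in both tails, then $K=O(\log n)$ blocks cover all thresholds except those beyond which only $O(\log n)$ observations are expected. Covering this entire range adds only $\log\log n+O(1)$ to the logarithm in (b).

\begin{remark}[On the proof of Theorem \ref{thm:logit}]
The error of $\hat\pi_u$ is of order $\rho_ur$, where $r=1\wedge(h_n/m_u)^{1/2}$. In the tails $r$ does not tend to zero. The bias of $\check\theta_{uj}$, however, is of order $\varepsilon_nr+\rho_ur^2$. The first term is small because the instrument is built from all $n$ covariate vectors. The second carries the factor $\rho_u$ because \eqref{eq:score} is linearized on the probability scale. Both are $O(h_n/\sqrt n)$ standard errors at every threshold.
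\end{remark}

\section{Optimality of the Critical Value}\label{sec:lower}

We prove a lower bound that applies to arbitrary measurable confidence sets, which may use the full response $Y$ and need only cover at one threshold $u^*=u_n^*$. Put $m=n\Lambda'(u^*)$, and let the integers $k=k_n$ satisfy
\begin{equation}\label{eq:k}
k\to\infty,\qquad k\le s,\qquad k=o(\pp),\qquad k(k\wedge\log n)\log k=o(m).
\end{equation}
Define $t_*=(2\log k/m)^{1/2}$ and $\delta_n=4t_*\{k(k\wedge\log n)\}^{1/2}$, so that $\delta_n\to0$. Let
\[
\chi(u)=\frac{1-\Lambda(u^*)}{1-\Lambda(u)}\ \ \text{for }u\le u^*,\qquad\chi(u)=\frac{\Lambda(u^*)}{\Lambda(u)}\ \ \text{for }u\ge u^*.
\]
Let $\Theta_n=\{\theta\in\RR^\pp:\|\theta\|_0\le k,\ \|\theta\|_\infty\le t_*\}$. For $\theta\in\Theta_n$, let $P_\theta$ be the law under which $V$ is uniform on $\{-1,1\}^{\pp+p}$ conditioned on $|D'\theta|\le\delta_n$, and
\[
\Pr(Y\le u\mid V)=\Lambda(u+\chi(u)D'\theta),\qquad u\in\RR.
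\]
Thus $\theta_{u^*}=\theta$. The next theorem is our third main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that \eqref{eq:k} holds. For large $n$, the laws $P_\theta$ satisfy Assumptions \ref{as:coef} and \ref{as:cov} on all of $\RR$, with $B=2$, $c_1=1/2$ and an absolute constant $C_1$, and $m_{u^*}=(1+o(1))m$. For every $\epsilon\in(0,1/2)$ and any data-dependent sets $\CC_1,\dots,\CC_\pp\subset\RR$,
\[
\inf_{\theta\in\Theta_n}P_\theta^n\Big(\theta_j\in\CC_j\text{ for all }j,\ \text{ and }\ \#\big\{j:|\CC_j|\le2(1-2\epsilon)\sqrt{2\log k/m}\big\}\ge\epsilon\pp\Big)\to0 .
\]
\end{theorem}

\begin{corollary}[Sharp length]\label{cor:sharp}
Let $s\wedge m\to\infty$, and suppose that $s\le\sqrt m$ or $\log\log n=o(\log m)$. Then $k$ can be chosen to satisfy \eqref{eq:k} and $\log k\sim\log(s\wedge m)$. Put
\[
W_n=2\sqrt{2\log(s\wedge m)/m}.
\]
\begin{itemize}
\item[(a)] Consider any regions with simultaneous coverage at least $1-\alpha$ under every $P_\theta$, and fix $\epsilon>0$. Under some $P_\theta$, with probability at least $1-\alpha-o(1)$, all but $\epsilon\pp$ of the sets at $u^*$ are longer than $(1-\epsilon)W_n$.
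\item[(b)] Let $u^*\in\UU$, let Assumption~\ref{as:growth} hold, and let $\log K=o(\log(s\wedge m))$. Run Algorithm~\ref{alg} with $B=2$, $c_1=1/2$ and fixed $\alpha\le1/2$. Under every $P_\theta$, all but $o_P(\pp)$ of its sets at $u^*$ have length at most $(1+o(1))W_n$.
\end{itemize}
\end{corollary}

In the remaining range, where $s>\sqrt m$ and $m$ is at most a power of $\log n$, one can take $\log k\sim\frac12\log m$. The upper and lower bounds then differ by a factor of at most $\sqrt2$, and we do not determine the exact constant.

\appendix

\section{Proofs for Section \ref{sec:general}}

The inequalities of Hoeffding, Bernstein and Rosenthal, the bounded differences inequality, symmetrization and contraction are used in their standard forms; see \cite{BLM}.

\subsection*{Proof of Theorem \ref{thm:chain}}

(a) Fix $(u,j)$. If $(\ell,u_\ell,j)$ is active for every $\ell$, summing the accuracy inequalities gives $|\check\theta_{\bar uj}-\theta_{\bar uj}|\le R_0-\zeta$. Then $\theta_{uj}$ lies in the first interval of \eqref{eq:region}. Otherwise, let $\ell$ be the largest level with $|\theta_{u_\ell j}|\le\eta_\ell$. All later triples on the chain are active and hence accurate. Summing over them gives
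\[
\big|(\check\theta_{\bar uj}-\check\theta_{u_\ell j})-(\theta_{\bar uj}-\theta_{u_\ell j})\big|\le R_{\ell+1}-\zeta .
\]
So $\theta_{uj}$ lies in the interval indexed by $\ell$. The number of active triples is bounded by \eqref{eq:count}.

(b) The interval indexed by $L$ is centered at zero. For the length, add the radii of the $L+2$ intervals, and note that $r_k$ enters exactly $R_0,\dots,R_k$.

(c) Here $|\check\theta_{u_\ell j}|\le\sum_{k\le\ell}r_k(u_k,j)=R_0-R_{\ell+1}$ and $\eta_\ell\le\eta_0$. So every interval is contained in the first. \qed

\subsection*{Proof of Theorem \ref{thm:general}}

Assumption~\ref{as:par} implies \eqref{eq:count}, since at most $B^2/\eta_\ell^2$ components of $\theta_v$ exceed $\eta_\ell$ in absolute value. Also $\tau>1$ and $s\wedge m\le s_\ell\lesssim(s\wedge m)(\ell+1)^4$. Therefore
\begin{equation}\label{eq:t}
t_\ell^2\le\tau^2+C(1+\ell+\log\tau)\lesssim\log m,\qquad\sum_\ell N_\ell\lesssim m\log m,\qquad\sum_\ell s_\ell N_\ell\lesssim m^2\log^5m .
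\end{equation}

\textbf{Step 1.} (One triple.) Fix $(\ell,v,j)$. Put $\xi_i=\xi_{ivj}-\xi_{iv^-j}$, define $\hat\xi_i$ in the same way, and let
\[
M=M_{vj}+M_{v^-j},\qquad S^2=\sum_i\Var(\xi_i\mid\DD),\qquad\hat S^2=\sum_i\hat\xi_i^2 .
\]
Apply Bernstein's inequality, conditionally on $\DD$, to $\sum_i\xi_i^2$. With probability at least $1-2e^{-x}$ it gives $|\sum_i\xi_i^2-S^2|\lesssim MS\sqrt x+M^2x$. Considering the cases $S\ge M\sqrt x$ and $S<M\sqrt x$ separately, this implies $|(\sum_i\xi_i^2)^{1/2}-S|\lesssim M\sqrt x$. Take $x=2m^{1/3}$ and use conditions (i) and (iv). On $\Omega$, outside an event of probability $O(m^{-5})$,
\begin{equation}\label{eq:S}
t_\ell|\hat S-S|\lesssim\frac{\delta}{\sqrt m\log^2m}+m^{-7/12}\sqrt{\log m}.
\end{equation}
By Bernstein's inequality again, $|\sum_i\xi_i|\le t_\ell S+Mt_\ell^2/6$ except with probability
\[
2e^{-t_\ell^2/2}=\alpha2^{-\ell-1}/(s_\ell N_\ell).
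\]
For small $\delta$ and large $m$, the sum of \eqref{eq:S}, $Mt_\ell^2/6$ and the two remainders in (iii) is at most $m^{-1/2}\log^{-2}m$. Hence
\begin{equation}\label{eq:one}
\Pr\big(\Omega\text{ occurs and }(\ell,v,j)\text{ is not accurate}\big)\le\frac{\alpha2^{-\ell-1}}{s_\ell N_\ell}+O(m^{-5}).
\end{equation}

\textbf{Step 2.} (Coverage.) Sum \eqref{eq:one} over the active triples, and use \eqref{eq:t} and Theorem~\ref{thm:chain}(a). This proves (a). Summing instead over all triples with a given $j$, and using Theorem~\ref{thm:chain}(c), proves (c).

\textbf{Step 3.} (Length.) Fix $j$. With probability at least $1-\Delta-m^{-2}$, \eqref{eq:S} and (i) hold at all nodes, and (ii) holds for all pairs $(v,v^-)$ and $(u_L,u_0)$. Indeed there are $O(m\log m)$ such nodes and pairs. Under the additional conditions in (b) the same is true for all $j$ at once, because $\pp e^{-2m^{1/3}}\le e^{-m^{1/3}}$.

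On this event $r_\ell\le t_\ell S+2m^{-1/2}\log^{-2}m$. Since $L\lesssim\log m$, the last term contributes $O(m^{-1/2})$ to the bound of Theorem~\ref{thm:chain}(b). So do $\zeta$ and the $\eta_\ell$. At level zero, $t_0\le\tau+C$, and (ii) with $N_0\ge\tau^2$ gives
\[
S=\sigma_{u_0j}\le\sigma_{\bar uj}+Cm^{-1/2}/\tau .
\]
At level $\ell\ge1$, we have $S\lesssim m^{-1/2}2^{-\ell/2}/\tau$ and $t_\ell\lesssim\tau\sqrt{\ell+1}$. Therefore
\[
\tfrac12|\CC_{uj}|\le\tau\sigma_{\bar uj}+Cm^{-1/2}\Big(1+\sum_{\ell\ge1}(\ell+1)^{3/2}2^{-\ell/2}\Big).
\]
Since $m^{-1/2}\lesssim\sigma_{\bar uj}$, (b) follows. \qed

\subsection*{Proof of Corollary \ref{cor:intersect}}

The regions $\CC_{uj}$ cover simultaneously with probability $1-o(1)$, they always contain zero, and $\log(1/\alpha)=o(\log(s\wedge m))$. \qed

\section{Proofs for Section \ref{sec:logit}}

Throughout, Assumptions \ref{as:coef}--\ref{as:growth} hold and $n$ is large. We repeatedly use
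\begin{equation}\label{eq:logis}
e^{-|y|}\Lambda'(x)\le\Lambda'(x+y)\le e^{|y|}\Lambda'(x),\qquad|\Lambda''|\le\Lambda' .
\end{equation}
We also use that $T_x(\pi)$ and $H_x(d,\pi)$ have bounded derivatives of every order for $|x|\le3B$, $|d|\le1$, $\pi\in[0,1]$. Within a block, $\Lambda^{-1}(F(u))$ varies by at most $3B$, so $\rho_u$ varies by at most a constant factor.

\begin{lemma}[Instruments]\label{lem:inst}
With probability $1-O(n^{-5})$, $Z_j^*$ satisfies \eqref{eq:bal} and \eqref{eq:rel} for every $j$.
\end{lemma}

\begin{proof}
Condition on the sample values of $V_{-j}$. The $Z_{ji}^*$ are then independent, centered and bounded by $2$. Fix $f\in\mathcal Q_j$, and put $w=f(1-f)$ and $\varsigma^2=\Var(D_j\mid V_{-j})\le1$. By \eqref{eq:logis}, $|H_x(d,f)|\le e^{3B}w$ and $\partial_dH_x(d,f)\ge e^{-3B}w$. The second bound gives
\[
\Ep[Z_j^*H_x(D_j,f)\mid V_{-j}]=\mathrm{Cov}(D_j,H_x(D_j,f)\mid V_{-j})\ge e^{-3B}\varsigma^2w .
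\]
By the Cauchy--Schwarz inequality, $\En[\varsigma^2w]\,\En[1/w]\ge(\En\varsigma)^2\ge(\En\varsigma^2)^2$. Except with probability $e^{-cn}$, the last quantity is at least $c_1^2/4$. On that event the conditional mean of the left side of \eqref{eq:rel} is at least $\kappa/\En[1/w]$ for all $(f,x)$.

By Hoeffding's inequality, the deviation from this mean exceeds $\varepsilon_n\|w\|_n$ with probability at most $2e^{-ch_n}$. The left side of \eqref{eq:bal} exceeds $\varepsilon_n\|1_I(f-\tilde f)\|_n$ with at most the same probability. Since $\|V\|_\infty\le1$, the class $\mathcal Q_j$ has an $n^{-2}$-net in the supremum norm with $\exp(O(\bar s\log a_n))$ elements. Take a union bound over this net, an $n^{-2}$-grid for $x$, and $j$. The total probability is $O(n^{-5})$ because $h_n/(\bar s\log a_n)\to\infty$. The discretization errors are $O(n^{-2})$ and are absorbed by the terms $1/n$.
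\end{proof}

On this event Step 1 of the algorithm is feasible. By the Cauchy--Schwarz inequality, the instruments of Comment~\ref{rem:comp} satisfy \eqref{eq:bal} and \eqref{eq:rel} with $C\varepsilon_n$ in place of $\varepsilon_n$, again with probability $1-O(n^{-5})$. Only this weaker form is used below.

\begin{lemma}[Preliminary estimators]\label{lem:pilot}
Fix $u,v$ in the same block, and put $\rho=\rho_u$, $m=m_u$ and $r=1\wedge(h_n/m)^{1/2}$. With probability $1-O(m^{-5})$, for all $j$,
\begin{gather}
\|\hat\pi_u-\pi_u\|_n+\|\hat q_{uj}-q_{uj}\|_n\lesssim\rho r,\label{eq:p1}\\
\|\omega_u\|_n+\|w_{uj}\|_n+\En|Y_u-\pi_u|\lesssim\rho,\qquad\En[1/w_{uj}]\lesssim1/\rho,\label{eq:p2}\\
\En|\pi_u-\pi_v|+\En|q_{uj}-q_{vj}|\lesssim\rho|u-v|.\label{eq:p3}
\end{gather}
\end{lemma}

\begin{proof}
Fix a half $I$, and let $d$ be the error of the penalized estimator of $(\nu_u,b_u)$ before thresholding. By Bernstein's inequality, except with probability $O(e^{-cm})$, both $\hat F/F(u)$ and $(1-\hat F)/(1-F(u))$ lie in $(2^{-1/4},2^{1/4})$. Then $\hat\rho\asymp\rho$, the true value is feasible, and $\|d\|\lesssim1$. This proves $\|d\|\lesssim r$ if $m\le h_n$.

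Let $m>h_n$. We follow the restricted strong convexity argument of \cite{NRWY}, keeping track of $\rho$. Each coordinate of $(Y_u-\pi_u)\widetilde V$ is bounded by one and has variance at most $\rho$. Hence, with probability $1-O(n^{-5})$, the gradient of the loss at the true value has supremum norm $O((\rho\log a_n/n)^{1/2})\le\lambda/2$. Let $A$ consist of the intercept and the support of $b_u$. Let $\mathcal R\ge0$ be the remainder in the first-order expansion of the loss around the true value. Optimality gives
\[
\mathcal R\le\tfrac32\lambda\|d_A\|_1-\tfrac12\lambda\|d_{A^c}\|_1 .
\]
So $\mathcal R\lesssim\lambda\sqrt{\bar s}\|d\|$, and if $d\ne0$ then $e=d/\|d\|$ satisfies $\|e\|_1\le4\sqrt{\bar s+1}$.

For a constant $M$, let $\varphi(x)=\{|x|\wedge(2M-|x|)_+\}^2$. By \eqref{eq:logis} and $\|d\|\lesssim1$,
\[
\mathcal R\ge c_M\,\rho\|d\|^2\,\frac1{|I|}\sum_{i\in I}1\{|V_i'b_u|\le M\}\,\varphi(e'\widetilde V_i).
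\]
By Assumption~\ref{as:cov}(ii), we can fix $M$ so that the summands have mean at least $c_1/2$ for every unit vector $e$. The function $\varphi$ is bounded and Lipschitz, with $\varphi(0)=0$. Symmetrization, contraction and the bounded differences inequality therefore show that the average is within $O((\bar s\log a_n/n)^{1/2})=o(1)$ of its mean, uniformly over $\|e\|_1\le4\sqrt{\bar s+1}$, with probability $1-O(n^{-5})$. Thus $\|d\|\lesssim\lambda\sqrt{\bar s}/\rho\lesssim r$. Thresholding at most doubles the error, because it produces a nearest $\bar s$-sparse vector. From now on $d$ denotes the error after thresholding.

By \eqref{eq:logis},
\begin{gather*}
|\hat\pi_u-\pi_u|\lesssim\rho\,e^{|V'b_u|+|V'\hat b|}|d'\widetilde V|,\qquad\omega_u/\rho+\rho/\omega_u\lesssim e^{|V'b_u|},\\
|\pi_u-\pi_v|\lesssim\rho\,e^{|V'b_u|+|V'b_v|}\,|\nu_u-\nu_v+V'(b_u-b_v)| .
\end{gather*}
Divide the first bound by $\rho r$ and the last by $\rho|u-v|$. All right sides then have bounded moments of every order by Assumption~\ref{as:cov}(ii). For the first, this is conditional on the half used to compute $\hat b$. Rosenthal's and Markov's inequalities with tenth moments show that the sample averages of their squares are $O(1)$ with probability $1-O(n^{-5})$. The bound on $\En|Y_u-\pi_u|$ follows from Bernstein's inequality.

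The bounds involving $j$ now follow from $w_{uj}\asymp\omega_u$ and
\[
|T_x(\tilde\pi)-T_y(\pi)|\lesssim|\tilde\pi-\pi|+\pi(1-\pi)|x-y|,\qquad|x|,|y|\le B.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:logit}}

We verify Assumption~\ref{as:lin} on each block, with $\Delta=0$ and with $\DD$ generated by the covariates. Fix $u,v,j$, use the notation of Lemma~\ref{lem:pilot}, and drop the indices $u,j$ where possible. Put $g=\log m$. For the version that holds jointly in $j$, where $\log^3\pp\le m_*$, put $g=\log(m\pp)$. In both cases $g\lesssim m^{1/3}\wedge h_n$. We work on the events of Lemmas \ref{lem:inst} and \ref{lem:pilot}. Note that $q$, and $\hat q$ on each half, belong to $\mathcal Q_j$.

\textbf{Step 1.} (Decomposition.) Since $T_{-tD}(\pi)=T_{(\theta-t)D}(q)$, we have
\begin{equation}\label{eq:dec}
\Psi(t)=(\theta-t)J(t)+N(t)+E_1+E_2(t)+E_3(t),
\end{equation}
where
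\begin{align*}
J(t)&=\En[ZH_{\theta-t}(D,q)],\qquad N(t)=\En[ZT'_{-tD}(\pi)(Y_u-\pi)],\qquad E_1=\En[Z(q-\hat q)],\\
E_2(t)&=\En\big[Z\{T_{-tD}(\hat\pi)+T'_{-tD}(\hat\pi)(\pi-\hat\pi)-T_{-tD}(\pi)\}\big],\\
E_3(t)&=\En\big[Z\{T'_{-tD}(\hat\pi)-T'_{-tD}(\pi)\}(Y_u-\pi)\big].
\end{align*}
Here $J(\theta)$ is the quantity $J$ in \eqref{eq:sigma}. The following bounds are uniform over $|t|\le2B$.

By \eqref{eq:rel}, \eqref{eq:logis} and \eqref{eq:p2}, and because $\varepsilon_n\to0$ and $1/n=\rho/m$,
\begin{equation}\label{eq:J}
J(t)\asymp\rho,\qquad|J'(t)|\lesssim\rho .
\end{equation}
By \eqref{eq:bal} and \eqref{eq:p1}, $|E_1|\lesssim\varepsilon_n\rho r+1/n$. By Taylor's theorem, $|E_2(t)|+|E_2'(t)|\lesssim\rho^2r^2$.

The instrument is $\DD$-measurable. Conditionally on $\DD$, $N(t)$ and $N'(t)$ are thus averages of independent, centered, bounded terms with average variance $O(\rho)$, and we apply Bernstein's inequality to them. To the part of $E_3(t)$ or $E_3'(t)$ coming from one half we apply Hoeffding's inequality, conditionally on $\DD$ and the other half. We do so on a grid of values of $t$ with mesh $1/m$. All four functions are $O(\rho)$-Lipschitz by \eqref{eq:p2}. Hence, outside an event of probability $O(e^{-5g})$,
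\begin{equation}\label{eq:N}
|N(t)|+|N'(t)|\lesssim\rho\sqrt{g/m},\qquad|E_3(t)|+|E_3'(t)|\lesssim\rho r\sqrt{g/n}+1/n .
\end{equation}
This is the only exceptional event that depends on $j$. When $g=\log(m\pp)$, its union over $j$ has probability $O(m^{-5})$.

Since $\sqrt m\,r\le\sqrt{h_n}$, each of $\sqrt m\,\varepsilon_nr$, $\sqrt m\,\rho r^2$ and $\sqrt m\,r\sqrt{g/n}$ is $O(h_n/\sqrt n)$. So $E=E_1+E_2+E_3$ satisfies
\begin{equation}\label{eq:E}
|E(t)|+|E'(t)|\lesssim\frac{\rho}{\sqrt m}\Big(\frac{h_n}{\sqrt n}+\frac1{\sqrt m}\Big).
\end{equation}

\textbf{Step 2.} (Linearization.) By \eqref{eq:dec}--\eqref{eq:E} and $|\theta|\le B$, we have $\Psi(-2B)>0>\Psi(2B)$. Therefore $\Psi(\check\theta)=0$, that is,
\[
\check\theta-\theta=\{N(\check\theta)+E(\check\theta)\}/J(\check\theta).
\]
This gives $|\check\theta-\theta|\lesssim\sqrt{g/m}$. Put $\xi_{iuj}=Z_iT'_{-\theta D_i}(\pi_i)(Y_{ui}-\pi_i)/(nJ)$, with $\xi_{iuj}=0$ if $J=0$. Then $\sum_i\xi_{iuj}=N(\theta)/J(\theta)$, and the derivative bounds yield
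\[
\sqrt m\,\Big|\check\theta-\theta-\sum_i\xi_{iuj}\Big|\lesssim\frac g{\sqrt m}+\frac{h_n}{\sqrt n}=o(\log^{-2}m)
\]
by Assumption~\ref{as:growth}. This is condition (iii).

\textbf{Step 3.} (Variances.) Write $\xi_{iuj}=c_{iu}(Y_{ui}-\pi_{ui})$. The coefficients are $\DD$-measurable, and $|c_{iu}|\lesssim1/m$. Since $T'_{-\theta D}(\pi)=w/\omega$, the conditional variance of $\sum_i\xi_{iuj}$ is given by \eqref{eq:sigma}, and it is $O(1/m)$. The Cauchy--Schwarz inequality gives $J^2\le\En[Z^2w^2/\omega]\,\En\omega$, so $\sigma^2\ge1/(n\En\omega)\gtrsim1/m$. This is condition (i).

By \eqref{eq:p3}, $|J_{uj}-J_{vj}|\lesssim\rho|u-v|$. Hence $m|c_{iu}-c_{iv}|\lesssim|u-v|+|\pi_{ui}-\pi_{vi}|$. Also $\Var(Y_{ui}-Y_{vi}\mid\DD)\le|\pi_{ui}-\pi_{vi}|$. Consequently
\[
\sum_i\Var(\xi_{iuj}-\xi_{ivj}\mid\DD)\lesssim\frac n{m^2}\big(\En|\pi_u-\pi_v|+|u-v|^2\En\omega_u\big)\lesssim\frac{|u-v|}m .
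\]
This is condition (ii).

\textbf{Step 4.} (Estimated scores.) Differentiating \eqref{eq:dec} at $\check\theta$ gives $|\hat J-J|\lesssim\rho\sqrt{g/m}$. Therefore
\[
m\sum_i(\hat\xi_{iuj}-\xi_{iuj})^2\lesssim\frac nm\Big(\|\hat\pi-\pi\|_n^2+\frac gm\En(Y_u-\pi)^2\Big)\lesssim\frac{h_n}n+\frac gm=o(\log^{-5}m).
\]
This is condition (iv).

\textbf{Step 5.} (Conclusion.) Let $m$ now denote $m_u$ at the left endpoint of a block. Except with probability $O(e^{-cm})$, we have $n\hat\rho\in(m/\sqrt2,\sqrt2m)$. Then $\hat m$ is one of at most two nonrandom numbers, each larger than $m/2$ and of order $m$. For each of them Assumption~\ref{as:lin} holds, with $\delta=o(1)$ uniformly over the blocks. Assumption~\ref{as:par} follows from Assumption~\ref{as:coef}.

Apply Theorem~\ref{thm:general} at level $\alpha/(2K)$ to each block and each of the two numbers. In the joint version we have $\log^3\pp\le2\hat m$, which suffices in Step 3 of its proof because $2^{1/3}<2$. A union bound and $K\le m_*$ give the stated probabilities. Replacing $2K(s\wedge\hat m)$ by $K(s\wedge m_u)$ changes the critical value by $O(1)$. \qed

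\section{Proofs for Section \ref{sec:lower}}

\subsection*{Proof of Theorem \ref{thm:lower}}

Write $\rho=\Lambda'(u^*)$, so that $m=n\rho$.

\textbf{Step 1.} (The laws belong to the model.) We have $0<\chi\le1$, $\chi'=\chi\Lambda$ to the left of $u^*$, and $\chi'=-\chi(1-\Lambda)$ to the right. Thus $|\chi'|\le\chi$. For $|x|\le\delta_n<1$, the function $y\mapsto\Lambda(y+\chi(y)x)$ is then a distribution function, with positive density
\[
f_x(y)=\Lambda'(y+\chi(y)x)\,(1+\chi'(y)x).
\]
Under $P_\theta$ we have $\nu_u=u$, $\theta_u=\chi(u)\theta$, $\beta_u=0$, $\|\theta\|\le\delta_n$ and $|\Lambda^{-1}(F(u))-u|\le\delta_n$. This gives Assumption~\ref{as:coef} and $m_{u^*}\sim m$.

If $V$ is uniform on the whole cube, then
\begin{equation}\label{eq:trunc}
\Pr(|D'\theta|>\delta_n/2)\le2n^{-2},\qquad\theta\in\Theta_n .
\end{equation}
This follows from $|D'\theta|\le kt_*$ if $k\le\log n$, and from Hoeffding's inequality otherwise. The conditioning thus removes an event of vanishing probability, and Assumption~\ref{as:cov}(ii) is inherited from the uniform law. Flipping $D_j$ changes $D'\theta$ by at most $2t_*\le\delta_n/2$. Hence $\Var(D_j\mid V_{-j})=1$ whenever $|D'\theta|\le\delta_n/2$, which gives Assumption~\ref{as:cov}(iii).

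For any $\theta\in\RR^\pp$, let $Q_\theta$ be the law under which $V$ is uniform on the whole cube and $Y$ has conditional density $f_x$, where $x$ is $D'\theta$ clipped to $[-\delta_n,\delta_n]$. By \eqref{eq:trunc}, the total variation distance between $P_\theta^n$ and $Q_\theta^n$ is at most $2/n$ for $\theta\in\Theta_n$. It is therefore enough to work with $Q_\theta$.

\textbf{Step 2.} (Changing one coefficient.) The score in the family $f_x$ is
\[
\dot l_x=\chi\{1-2\Lambda(y+\chi x)\}+\chi'/(1+\chi'x).
\]
Direct calculation gives
\[
\dot l_0(y)=1\{y\le u^*\}-\Lambda(u^*),\qquad\int\dot l_0^2f_0=\rho,\qquad\int\chi^2f_0=2\rho .
\]
For $|x|\le\delta_n$ we also have $|\partial_x\dot l_x|\lesssim\chi^2$ and $f_x/f_0=1+O(\delta_n)$. Let $x$ and $x+d$ lie in $[-\delta_n,\delta_n]$, and put $l=\log(f_{x+d}/f_x)$. Then $l=d\,\dot l_0+O(\delta_n|d|\chi^2)$. Hence $|l|\lesssim\delta_n$ and $\int l^2f_x=(1+O(\delta_n))\rho d^2$. Since $\int e^lf_x=1$,
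\[
-\int lf_x=\int(e^l-1-l)f_x=(1+O(\delta_n))\rho d^2/2 .
\]

Let $L_{\theta,j}(t)$ be the likelihood ratio of $Q^n_{\theta+te_j}$ to $Q_\theta^n$, where $e_j$ is the $j$th coordinate vector. Put $\bar t=(1-\epsilon)t_*$ and let $|t|\le\bar t$. The clipped indices under these two laws differ by at most $|t|$. So under $Q_\theta^n$, $\log L_{\theta,j}(t)$ has mean at least $-(1+o(1))(1-\epsilon)^2\log k$ and variance $O(\log k)$. By Chebyshev's inequality,
\begin{equation}\label{eq:LR}
\sup_{\theta,\ j,\ |t|\le\bar t}Q_\theta^n\big(L_{\theta,j}(t)<k^{-(1-\epsilon)}\big)\to0 .
\end{equation}

\textbf{Step 3.} (Counting single failures.) Draw the $\theta_j$ independently. Each is zero with probability $1-\gamma$ and uniform on $[-\bar t,\bar t]$ with probability $\gamma=k/(2\pp)$. Then draw the data from $Q_\theta^n$. Note that $\Pr(\theta\in\Theta_n)\to1$. Let $G$ be the event that $\theta_j\in\CC_j$ for all $j$, and define
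\[
\Gamma=\sum_j\Gamma_j,\qquad\Gamma_j=1\{\theta_j=0\}\,\frac\gamma{1-\gamma}\,\frac1{2\bar t}\int_{[-\bar t,\bar t]\setminus\CC_j}L_{\theta,j}(t)\,dt .
\]
By a change of measure and the independence of the coordinates of $\theta$,
\[
\Ep\big[\Gamma_j1\{\theta_i\in\CC_i\text{ for all }i\ne j\}\big]=\Pr\big(\theta_j\ne0,\ \theta_j\notin\CC_j,\ \theta_i\in\CC_i\text{ for all }i\ne j\big).
\]
The events on the right are disjoint for different $j$. Hence
\begin{equation}\label{eq:switch}
\Ep[\Gamma1_G]\le1 .
\end{equation}

\textbf{Step 4.} (Conclusion.) Let $A$ be the event that at least $\epsilon\pp$ of the sets have length at most $2(1-2\epsilon)t_*$. Each such set misses at least a fraction $\epsilon$ of $[-\bar t,\bar t]$. Give $[\pp]\times[-\bar t,\bar t]$ the uniform probability measure. On $A\cap\{\theta\in\Theta_n\}$, the pairs $(j,t)$ with $\theta_j=0$ and $t\notin\CC_j$ have measure at least $\epsilon^2-k/\pp$. By \eqref{eq:LR} and Fubini's theorem, the pairs with $L_{\theta,j}(t)<k^{-(1-\epsilon)}$ have measure $o_P(1)$. Thus, outside an event of probability $o(1)$, $A$ implies
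\[
\Gamma\ge\gamma\pp\cdot\frac{\epsilon^2}2\cdot k^{-(1-\epsilon)}=\frac{\epsilon^2k^\epsilon}4 .
\]
By \eqref{eq:switch}, $\Pr(G\cap A)\le4\epsilon^{-2}k^{-\epsilon}+o(1)\to0$. Since the prior mass of $\Theta_n$ tends to one, $\inf_{\theta\in\Theta_n}Q_\theta^n(G\cap A)\to0$. Step 1 transfers this to $P_\theta^n$. \qed

\subsection*{Proof of Corollary \ref{cor:sharp}}

Take $k=\lfloor s/\log s\rfloor$ if $s\le\sqrt m$, and $k=\lfloor(s/\log s)\wedge(m/\log^3n)\rfloor$ otherwise. Since $s\le\pp$, both choices satisfy \eqref{eq:k} and $\log k\sim\log(s\wedge m)$. Part (a) follows from Theorem~\ref{thm:lower}, applied with a smaller $\epsilon$.

For (b), note that $Z_j^*=D_j$ when $V$ is uniform on the whole cube. By Lemma~\ref{lem:inst} and \eqref{eq:trunc}, Step 1 of the algorithm returns $Z_j=D_j$ for all $j$, with $P_\theta^n$-probability tending to one. On that event, if $\theta_j=0$, then \eqref{eq:sigma} at the grid point $\bar u$ attached to $u^*$ gives
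\[
\sigma_{\bar uj}^2=1/(n\En\omega_{\bar u})=(1+o(1))/m .
\]
At most $k=o(\pp)$ indices have $\theta_j\ne0$. The claim follows from Theorem~\ref{thm:logit}(b) and Markov's inequality for the number of indices at which its bound fails. \qed

\end{document}
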